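# The Largest Number of Classes for Which Misclassification Rates Can Be Controlled in High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we ask how many classes can be handled under the fourth-moment model used by Aoshima and Yata for the geometric classifier. Suppose that the factors have fourth moments at most $M\ge3$, and that the covariance matrices have eigenvalues at most $\lambda$ and Frobenius norms at most, and of the order of, $\sigma$. Let $k\to\infty$ classes be separated by $\Delta$ through their means and traces, where these bounds are known and $\lambda\ll\Delta\ll\sigma$. We find the limit of the minimax misclassification rate with $n\sim\nu\sigma^2(\log k)/\Delta^2$ observations per class. It is one if $\nu<8$, and an explicit piecewise linear function of $\lim k\lambda^2/\Delta^2$ if $\nu>8$. In particular, a level $\alpha<1/2$ can be guaranteed for $\alpha\Delta^2/\{2(M-1)\lambda^2\}$ classes, to first order, and no sample size allows more. We propose a *right-angle classifier (RAC)* that comes arbitrarily close to the limit. Finally, we give an example with bounded noise in which the misclassification rates of the geometric classifier, at its prescribed sample size, tend to one while those of the RAC tend to zero.

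**Keywords:** Geometric classifier; HDLSS; Many classes; Minimax lower bound; Sample size determination.

**Subject Classifications:** 62H30; 62C20; 62L10.

## 1. INTRODUCTION

In high-dimension, low-sample-size (HDLSS) problems, normality is hard to justify, and much of the theory rests on moment conditions of the type introduced by Bai and Saranadasa (1996). Under such conditions, Aoshima and Yata (2014, 2015) determined sample sizes with which a distance-based classifier and a geometric classifier keep all misclassification rates below given levels. The number of classes, $k$, is fixed in their theorems and enters their sample size only logarithmically. This suggests that many more classes could be accommodated at little cost. In this paper, we find where the guarantee ends, for all classifiers and all sample sizes.

Let $\pi_1,\dots,\pi_k$ be $p$-variate populations with unknown means $\mu_i$ and covariance matrices $\Sigma_i$. We observe $n$ independent vectors from each, with sample mean $\bar x_i$ and sample covariance matrix $S_i$. A new, independent observation $x_0$ is to be classified, and $e(i)$ is the probability of error when $x_0\in\pi_i$. Write $T_i=\mathrm{tr}(\Sigma_i)$ and $d_{ij}=\|\mu_i-\mu_j\|^2$. The separation used by Aoshima and Yata (2015) is
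$$\Delta_{ij*}=d_{ij}+T_i-T_j+T_j\log(T_j/T_i).$$
Fix $M\ge3$ and $c_0\in(0,1)$. Let $\mathcal P$ be the set of all $(\pi_1,\dots,\pi_k)$ satisfying the following conditions.

**(A-i)** An observation from $\pi_i$ has the form $\Gamma_iy+\mu_i$, where $\Gamma_i\Gamma_i^T=\Sigma_i$. The vector $y$, whose law and length may depend on $i$, has mean zero and identity covariance matrix. It satisfies $E(y_r^4)\le M$, $E(y_r^2y_s^2)=1$ and $E(y_ry_sy_uy_v)=0$ whenever $r\notin\{s,u,v\}$.

**(A-ii)** $\lambda_{\max}(\Sigma_i)\le\lambda$ and $c_0\sigma^2\le\mathrm{tr}(\Sigma_i^2)\le\sigma^2$ for all $i$.

**(A-iii)** $\Delta_{ij*}\ge\Delta$ for all $i\ne j$.

The numbers $k,n,\lambda,\sigma,\Delta$ depend on $p$. Throughout, $\sigma^2\le p\lambda^2$ and, as $p\to\infty$,
$$k\to\infty,\quad \frac\lambda\Delta\to0,\quad \frac\Delta\sigma\to0,\quad \gamma_p=\frac{4(M-1)k\lambda^2}{\Delta^2}\to\gamma,\quad \frac{n\Delta^2}{\sigma^2\log k}\to\nu,\tag{1.1}$$
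where $\gamma,\nu\in[0,\infty]$.

**Remark 1.1.** Condition (A-i) is that of Aoshima and Yata (2015), with the moment bound made explicit. They also assume $\Delta/\sigma\to0$. The condition $\lambda/\Delta\to0$ strengthens their third assumption by making it uniform over directions.

The geometric classifier selects a class minimizing
$$W_i=\frac{p\|x_0-\bar x_i\|^2}{\mathrm{tr}(S_i)}-\frac pn+p\log\{\mathrm{tr}(S_i)\}.$$
With a common level $\alpha\in(0,1/2)$, this is also the misclassification rate adjusted classifier (MRAC) of Aoshima and Yata (2015). When $\mathrm{tr}(\Sigma_i^2)=\sigma^2$ for all $i$, their sample size is
$$n=\lceil 8z_{\alpha/(k-1)}^2\sigma^2/\Delta^2+1\rceil,\tag{1.2}$$
where $z_\alpha$ is the upper $\alpha$ point of $N(0,1)$. This corresponds to $\nu=16$.

Hall and Pham (2010) gave lower bounds for two-class centroid classification. The closest work on many classes that we know is Abramovich and Pensky (2019). For normal classes with a common covariance matrix, they showed that a squared Mahalanobis distance of order $\log k$ is necessary, and is sufficient when the samples are large enough. Their upper bound also gives the order $p(\log k)/\Delta^2$ of the sample size for identity covariance. Thus normal data allow exponentially many classes in $\Delta/\lambda$. Under (A-i), with known means and equal traces, the inequalities of Markov and Bonferroni give only an error of order $k\lambda^2/\Delta^2$. We show that this order cannot be improved, and we find the exact limit.

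In Section 2, we state the limit and give two lower bounds. In Section 3, we construct a classifier that matches them. In Section 4, we measure the gap between the MRAC and the limit by two examples. All proofs are in the Appendix.

## 2. LIMIT OF THE MINIMAX MISCLASSIFICATION RATE

### 2.1. Main Result

Let
$$R=\inf\ \sup_{\mathcal P}\ \max_{i}e(i),$$
where the infimum is over all classifiers, possibly randomized, that use $n$ observations per class. A classifier may depend on $M,\lambda,\sigma$ and $\Delta$.

Define $\psi(j)=j/(j+1)$ for $j=0,1,2,\dots$, interpolate linearly between integers, and put $\psi(\infty)=1$. The function $\psi$ is increasing and concave, and $\psi(\gamma)=\gamma/2$ on $[0,1]$.

**Theorem 2.1.** *Under (1.1), it holds as $p\to\infty$ that*
$$R\to\psi(\gamma)\quad\text{if }\nu>8,\qquad R\to1\quad\text{if }\nu<8.$$

**Corollary 2.1.** *Assume (1.1). For $\alpha\in(0,1/2)$, let*
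$$k_\alpha=\frac{\alpha\Delta^2}{2(M-1)\lambda^2}.$$
*If $\lim k/k_\alpha<1$ and $\nu>8$, then for large $p$ some classifier has $\max_ie(i)\le\alpha$ throughout $\mathcal P$. If $\lim k/k_\alpha>1$, then for large $p$ no classifier does, under any fixed-sample, two-stage or sequential sampling scheme.*

For instance, $k_\alpha=(\Delta/\lambda)^2/80$ when $M=3$ and $\alpha=0.05$.

### 2.2. Lower Bounds

The first bound does not involve the training data.

**Theorem 2.2.** *Assume (1.1) and let $0<g<\gamma$. For large $p$, $\mathcal P$ contains populations differing only in location for which every classifier, even one that knows their distributions, has $\max_ie(i)\ge\psi(g)-o(1)$.*

The construction gives each class its own coordinate, and the noise switches on the coordinates of a few other classes. For the exact constant, the number of these coordinates must be as nearly constant as possible. This creates a dependence that (A-i) forbids. We cancel the dependence up to fourth order by adding an independent bounded vector.

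The second bound shows that the constant 8 is needed even for normal data.

**Theorem 2.3.** *Assume (1.1) with $\gamma<\infty$ and $\nu<8$. Then $R\to1$, even if $\mathcal P$ is restricted to normal populations with a known common covariance matrix.*

**Remark 2.1.** Theorem 2.3 uses the standard strong converse argument with a normal prior on the means. See Thrampoulidis et al. (2020) for the multiclass Bayes error under such a prior. The main work of this paper lies in Theorems 2.2 and 3.1.

## 3. A CLASSIFIER TO ATTAIN THE LIMIT

### 3.1. Right Angles

Let $D_l=\|x_0-\mu_l\|^2$. If $x_0\in\pi_i$, then $x_0-\mu_i$ has squared length close to $T_i$ and is nearly orthogonal to any given direction, as in the geometric representation of Hall et al. (2005). Hence $D_l\approx D_i+d_{il}$ for most $l$.

Among $k$ directions there can be a few exceptions, and these can make a wrong mean the nearest one. We therefore check each candidate $j$ for the relation $D_l\approx D_j+d_{jl}$ against randomly chosen classes $l$. Essentially, a wrong class can compete only if the noise in its direction has one particular size.

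### 3.2. Procedure

Let $8<\nu<\infty$ and fix $0<\varepsilon<1/8-1/\nu$. Put
$$t=\lceil(\log k)^{1/6}\rceil,\quad m=\lceil\sigma/\Delta\rceil,\quad n'=\lceil n/t\rceil,\quad B=\lfloor(n-n')/m\rfloor,\quad\theta=\frac{2\log k}{B\Delta}.$$
From class $l$, reserve $n'$ observations, with mean $\bar x'_l$ and covariance matrix $S'_l$. From the rest, form $B$ disjoint blocks of size $m$, with means $\bar x_{lb}$ and covariance matrices $S_{lb}$. Let
$$Y_{lb}=\|x_0-\bar x_{lb}\|^2-\frac{\mathrm{tr}(S_{lb})}m,\qquad D'_l=\|x_0-\bar x'_l\|^2-\frac{\mathrm{tr}(S'_l)}{n'},$$
$$d'_{jl}=\|\bar x'_j-\bar x'_l\|^2-\frac{\mathrm{tr}(S'_j+S'_l)}{n'}\quad(j\ne l),\qquad d'_{jj}=0.$$
We combine the blocks by the M-estimator of Catoni (2012). Let $\phi$ be the odd function equal to $-\log(1-u+u^2/2)$ on $[0,1]$ and to $\log2$ on $[1,\infty)$. Let $\hat D_l$ be the smallest root $u$ of $\sum_{b}\phi\{\theta(Y_{lb}-u)\}=0$.

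**Right-angle classifier (RAC)**

**Step 1:** Retain class $l$ if $|Y_{lb}-\mathrm{tr}(S_{lb})|\le t\sigma$ for more than half of its blocks.

**Step 2:** Let $\mathcal S$ consist of the $t$ retained classes with the smallest $\hat D_l$, or of all retained classes if there are fewer.

**Step 3:** Draw $t$ reference classes independently and uniformly from $\{1,\dots,k\}$. Let $\mathcal K$ be the set of $j\in\mathcal S$ such that $|D'_l-D'_j-d'_{jl}|\le(\Delta+d'_{jl})/t$ for every reference $l$.

**Step 4:** Say that $l$ *beats* $j$ if $D'_j-D'_l>(1-3\varepsilon)d'_{jl}$. Simultaneously discard all members of $\mathcal K$ beaten by another member. When $\gamma_p>2$, however, exempt $j$ if $D'_j-D'_l>3\Delta/4$ for all other $l\in\mathcal K$.

**Step 5:** Classify $x_0$ into a uniformly chosen remaining member, or into $\pi_1$ if none remains.

The RAC has the following property.

**Theorem 3.1.** *Under (1.1) with $\gamma<\infty$ and $8<\nu<\infty$, the RAC satisfies*
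$$\limsup_{p\to\infty}\ \sup_{\mathcal P}\ \max_ie(i)\le\psi(\gamma)+400\gamma\varepsilon^2.$$

**Remark 3.1.** Apart from (A-iii), nothing is assumed about the arrangement of the means. Slightly more than half of the sample size (1.2) suffices. The tuning is chosen for the asymptotic proof, and we make no claim about finite samples. We do not treat the case $\nu=8$ or the estimation of $\sigma$.

## 4. EXAMPLES

In this section, $\lambda=1$, $\sigma^2=p$, $\Sigma_i=I_p$ for all $i$, and $n$ is given by (1.2). Both examples meet the assumptions of Theorem 3.1 of Aoshima and Yata (2015), except that $k$ grows.

**Theorem 4.1.** *Assume (1.1) with $0<\gamma<\infty$, and let $0<g<\min(4\gamma,1)$. There are populations in $\mathcal P$ for which the MRAC has $\liminf e(1)\ge g$.*

Thus the MRAC can guarantee the level $\alpha$ for at most $\{1+o(1)\}k_\alpha/8$ classes. The next example shows that the loss can be a power of $p$.

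Fix an integer $d\ge2$, and let $s\to\infty$ through primes. Put
$$p=s^d,\qquad k=\lceil s(\log s)^{3/2}\rceil,\qquad\Delta=40(p/s)^{1/2}\log s.$$
Index the coordinates by $v\in\mathbb F_s^d$. Draw $f$ uniformly from the polynomials of degree at most two on $\mathbb F_s^d$, and let
$$y_v=\sqrt2\cos\{2\pi f(v)/s\}.$$
Let $\pi_i$ be the law of $y+(\Delta/2)^{1/2}e_i$, where $e_1,\dots,e_p$ are the coordinate vectors. Such quadratic phases are familiar from the mutually unbiased bases of Wootters and Fields (1989), whose fourth-moment property was shown by Klappenecker and Rötteler (2005).

**Theorem 4.2.** *These populations belong to $\mathcal P$, and (1.1) holds with $\gamma=0$ and $\nu=16$. The MRAC has $\min_ie(i)\to1$, whereas the RAC has $\max_ie(i)\to0$.*

Up to logarithmic factors, the MRAC fails here with $p^{1/d}$ classes, although $k_\alpha$ is of order $p^{1-1/d}$.

## A. APPENDIX

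By rescaling, we take $\lambda=1$. We write $\kappa=M-1$, and "w.h.p." means with probability tending to one.

**Lemma A.1.** *Let $z=x-\mu_i$ with $x\in\pi_i$. For a vector $v$ and a symmetric matrix $A$,*
$$E(v^Tz)^4\le M(v^T\Sigma_iv)^2,\qquad\mathrm{Var}(z^TAz)\le\kappa\,\mathrm{tr}\{(A\Sigma_i)^2\},$$
$$P(|v^Tz|\ge u)\le\frac{\kappa\|v\|^4}{(u^2-\|v\|^2)^2}\quad\text{for }u>\|v\|.\tag{A.1}$$

*Proof.* With $Q=\Gamma_i^TA\Gamma_i$, (A-i) gives
$$\mathrm{Var}(y^TQy)=2\,\mathrm{tr}(Q^2)+\sum_rQ_{rr}^2\{E(y_r^4)-3\}\le\kappa\,\mathrm{tr}(Q^2).$$
The choice $A=vv^T$ gives the fourth-moment bound. Chebyshev's inequality for $(v^Tz)^2$ gives (A.1). $\square$

Consider $m$ observations from $\pi_l$ with centered values $z_1,\dots,z_m$, and let $U=\sum_{a\ne b}z_a^Tz_b/\{m(m-1)\}$. Their mean $\bar x$ and covariance matrix $S$ satisfy
$$\|x_0-\bar x\|^2-\frac{\mathrm{tr}(S)}m=D_l-2(x_0-\mu_l)^T\bar z+U,\qquad\mathrm{tr}(S)=\frac1m\sum_a\|z_a\|^2-U.\tag{A.2}$$
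Here $U$ has mean zero, is uncorrelated with $\bar z$, and satisfies $E(U^2)\le4\sigma^2/m^2$.

**Lemma A.2.** *Fix $g>0$, and let $L\in\{\lfloor g\rfloor,\lfloor g\rfloor+1\}$ be random with mean $g$. Let $X\in\mathbb R^q$ be the sum of $L$ independent, uniformly chosen coordinate vectors. Suppose $q\to\infty$, $a>0$ and $\limsup ga^4/q<\kappa$. For large $q$, there is a vector $w$ independent of $X$, with all $|w_r|\le2$, such that $y=aX+w$ satisfies the moment conditions in (A-i).*

*Proof.* Put $\Lambda(u)=q^{-1}\sum_r(e^{au_r}-1)$ and $h=g-\lfloor g\rfloor$. Then
$$E(e^{au^TX})=(1+\Lambda)^{\lfloor g\rfloor}(1+h\Lambda).$$
The reciprocal is $E(e^{-V\Lambda})$, where $V=hE_0+E_1+\dots+E_{\lfloor g\rfloor}$ with independent standard exponential variables $E_j$. Replace $V$ by a finitely supported variable with the same first four moments, for example by Gaussian quadrature. Its law depends only on $g$, and $E(V)=g$. The replacement changes $E(e^{-V\Lambda})$ by $O(\|u\|^5)$ as $u\to0$.

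Given $V$, let the $w_r$ be i.i.d. with the two-point law whose first three cumulants are
$$c_1=-Va/q,\qquad c_2=1-Va^2/q,\qquad c_3=-Va^3/q.$$
Since $a^4=O(q)$, these tend to $0,1,0$. So the law exists for large $q$, and its atoms tend to $\pm1$. Its fourth cumulant is $c_3^2/c_2-2c_2^2=-2+o(1)$. Hence, for each large $q$, as $u\to0$,
$$\log E(e^{u^Tw}\mid V)=\frac{\|u\|^2}2-V\Lambda(u)+\frac{\beta(V)}{24}\sum_ru_r^4+O(\|u\|^5),$$
where $\beta(V)=Va^4/q-2+o(1)$. Exponentiating, averaging over $V$ and multiplying by $E(e^{au^TX})$, we obtain
$$E(e^{u^Ty})=e^{\|u\|^2/2}+\frac{E\{\beta(V)\}}{24}\sum_ru_r^4+O(\|u\|^5).$$
Thus the moments of $y$ up to order four are exactly those of $N(0,I_q)$, except that $E(y_r^4)=1+ga^4/q+o(1)\le M$. $\square$

In the next two proofs, the common covariance matrix is diagonal, with $p_0$ entries equal to 1 and the others equal to $p^{-1/2}$. We take $p_0=p$ if $\sigma^2=p$, and $p_0=\lfloor\sigma^2\rfloor-1$ otherwise. Then $p_0\sim\sigma^2$, and (A-ii) holds for large $p$. Coordinates not mentioned are independent centered normal variables.

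*Proof of Theorem 2.2.* Let $a=(\Delta/2)^{1/2}$. Take $q=k$ if $\gamma<\infty$, and $q=\lceil g\Delta^2\rceil$ otherwise. In both cases $\limsup ga^4/q<\kappa$, and $q\le\min(k,p_0)$ for large $p$. Use the noise of Lemma A.2 on the first $q$ coordinates. Put $\mu_j=ae_j$ for $j\le q$, and place any other means at squared distance at least $\Delta$ from these and from each other. The populations belong to $\mathcal P$.

Let the true class $I$ be uniform on $\{1,\dots,q\}$, and reveal $w$ to the classifier. The training data carry no information about $I$. The observation $x_0$ reveals only $e_I+X$, which is the unordered collection of $L+1$ independent uniform labels. These labels are distinct with probability $1-O(1/q)$, and then each is equally likely to be $I$. The average error is therefore at least $E\{L/(L+1)\}-o(1)=\psi(g)-o(1)$. $\square$

*Proof of Theorem 2.3.* Choose $\eta>0$ with $(1+\eta)^3\nu/8<1-2\eta$. Draw the first $p_0$ coordinates of all means independently from $N(0,\beta)$, where $\beta=(1+\eta)\Delta/(2p_0)$. Since $k=o(p_0)$, the exponential tail bound for $\chi^2_{p_0}$ shows that (A-iii) holds w.h.p. It therefore suffices to bound the success probability averaged over this prior and over the classes.

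Given the training data and $x_0\in\pi_j$, the first $p_0$ coordinates of $x_0$ have law $P_j=N(\hat\mu_j,vI)$. Here $v\ge1$ does not depend on $j$, and marginally $\hat\mu_j\sim N(0,\{n\beta^2/(1+n\beta)\}I)$. Hence, w.h.p., for all $j$,
$$h_j:=\|\hat\mu_j\|^2/(2v)\le(1+\eta)n\beta^2p_0/2\le(1-2\eta)\log k.$$
Let $Q=N(0,vI)$. Under $P_j$, $\log(dP_j/dQ)$ has law $N(h_j,2h_j)$, so it exceeds $(1-\eta)\log k$ with probability $O(1/\log k)$. It follows that
$$\frac1k\sum_jP_j(\text{select }j)\le o(1)+k^{-\eta}\sum_jQ(\text{select }j)=o(1).\qquad\square$$

*Proof of Theorem 3.1.* Take any sequence of members of $\mathcal P$ and of true classes $i$. We have $k=O(\Delta^2)=o(\sigma^2)$, so every power of $t$ is $o(\Delta)$. Also, $Bm\sim n$, $B/\log k\to\infty$ and $\theta\sim2/(\nu\sigma)$. Put
$$z=x_0-\mu_i,\quad\delta_l=\mu_l-\mu_i,\quad d_l=\|\delta_l\|^2,\quad\xi_l=z^T\delta_l,\quad g_l=d_l-\xi_l.$$
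Then
$$D_l-D_i=d_l-2\xi_l,\qquad D_l-D_j-d_{jl}=2(\delta_j^T\delta_l-g_j-\xi_l).\tag{A.3}$$
Fix $K\ge1$. Below, $O$ and $o$ terms are bounded by nonrandom sequences, uniformly in the class indices, and may depend on $K$. Once an event has been shown to have high probability, we work on it.

**(a) Preliminaries.** Let
$$N=\{l:d_l\le K\Delta\},\qquad H=\{l\in N:|T_l-T_i|\le3t\sigma\},\qquad G=(H\setminus\{i\})\cup N^c.$$
Since $\log u\le u-1$, we have $\Delta_{jl*}\le d_{jl}+(T_j-T_l)^2/T_j$. Also, $T_j\ge\mathrm{tr}(\Sigma_j^2)\ge c_0\sigma^2$. So, with $\Delta_0=\Delta-36t^2/c_0\sim\Delta$,
$$d_{jl}\ge\Delta_0\ \text{ for distinct }j,l\in H,\qquad d_l\ge\Delta_0\ \text{ for }l\in G.\tag{A.4}$$

Call $l\in G$ *quiet* if $|\xi_l|\le\varepsilon d_l$, and *loud* otherwise. By Lemma A.1, $l$ is loud with probability at most $M/(\varepsilon^4d_l^2)$. This has three consequences:

- The expected number of loud classes is $O(1)$.
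- Any nonrandom set of $o(k)$ classes contains no loud class, w.h.p.
- All classes in $N^c$ are quiet, except with probability at most $C/K^2$, where $C$ does not depend on $K$.

By Lemma A.1 and union bounds, w.h.p.,
$$|D_i-T_i|\le t\sigma/2,\qquad\max_{l\in N}|\xi_l|\le\sigma,\qquad\max_lz^T\Sigma_lz\le\sigma^2+\sigma^{3/2}\Delta^{1/2}.$$
The failure probabilities are $O(t^{-2})$, $O(k\Delta^2/\sigma^4)$ and $O\{k/(\sigma\Delta)\}$, respectively. For the last one, note that $z^T\Sigma_lz$ has mean at most $\sigma^2$ and variance at most $\kappa\sigma^2$. In (b) and (c), we condition on such an $x_0$. By (A.2), $Y_{lb}$ then has mean $D_l$ and variance
$$v_l\le(4/m)[\{1+o(1)\}\sigma+d_l^{1/2}]^2.\tag{A.5}$$

**(b) Step 1.** For $l\in N$, the variable $Y_{lb}-\mathrm{tr}(S_{lb})$ has mean $D_l-T_l$ and variance $O(\sigma^2/m)$. The probability that it deviates from its mean by more than $\sigma$ in at least half of the blocks is at most $2^B\{O(1/m)\}^{B/2}=o(1/k)$. For $l\in N\setminus H$,
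$$|D_l-T_l|\ge3t\sigma-t\sigma/2-K\Delta-2\sigma>(t+1)\sigma$$
for large $p$. Hence, w.h.p., class $i$ is retained and all other retained classes lie in $G$.

**(c) Step 2.** Put $u_0=D_i+\varepsilon\Delta$. Then $\hat D_l\le u_0$ if and only if $\sum_b\phi\{\theta(Y_{lb}-u_0)\}\le0$. The function $\phi$ is nondecreasing and satisfies, for all real $u$,
$$e^{-\phi(u)}\le1-u+u^2/2,\qquad|\phi(u)|\le|u|,\qquad|\phi(u)-u|\le C'\min(u^2,|u|^3),$$
with an absolute constant $C'$.

Let $l$ be quiet. Then $D_l-u_0\ge(1-4\varepsilon)d_l\ge h$, where $h=(1-4\varepsilon)\Delta_0$. Suppose first that $d_l\le\sigma^{3/2}$. We apply Markov's inequality to $\exp[-\sum_b\phi\{\theta(Y_{lb}-D_l+h)\}]$ and use (A.5) to obtain
$$P(\hat D_l\le u_0)\le\exp\{-B\theta h+B\theta^2(v_l+h^2)/2\}\le k^{-2(1-4\varepsilon)+8/\nu+o(1)}=o(1/k).$$
Suppose next that $d_l>\sigma^{3/2}$. Then $v_l/d_l^2\to0$ and $\theta d_l\to\infty$, so $\phi\{\theta(Y_{lb}-u_0)\}=\log2$ with probability $1-o(1)$. Since $|\phi|\le\log2$, Markov's inequality gives $P(\hat D_l\le u_0)\le(2/3)^B=o(1/k)$.

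For class $i$, write $\theta(Y_{ib}-u_0)=V_1+V_2-a$. Here $a=\varepsilon\theta\Delta$ is of order $1/m$, and $V_1,V_2$ are $\theta$ times the linear term and $U$ in (A.2). They have mean zero, with $E(V_1^4)=O(a^2)$ and $E(V_2^2)=O(a^2)$. Therefore
$$E\{\phi(V_1+V_2-a)\}=-a+O\{E|V_1|^3+E(V_2^2)+a^2\}=-a\{1+o(1)\},$$
and the second moment is $O(a)$. By Chebyshev's inequality, $P(\hat D_i>u_0)=O\{1/(Ba)\}=O(1/\log k)$.

Thus, w.h.p., only loud classes can precede or tie with $i$ in Step 2. Since their expected number is bounded and $t\to\infty$, we have $i\in\mathcal S$ w.h.p.

**(d) Step 3.** The reserved observations are independent of $x_0$, $\mathcal S$ and the references. By (A.2), $D'_l$ is conditionally unbiased with variance $O\{(\sigma^2+d_l)/n'\}$. In the same notation,
$$d'_{jl}-d_{jl}=2(\mu_j-\mu_l)^T(\bar z_j-\bar z_l)+U_j+U_l-2\bar z_j^T\bar z_l$$
has second moment $O\{(\sigma^2+d_{jl})/n'\}$. Note that $\sigma^2+u\le(\sigma/\Delta)^2(\Delta+u)^2$ for $u\ge0$. So, except with probability $O(t^5/\log k)=o(1)$,
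$$|D'_l-D_l|\le\frac{\Delta+d_l}{20t},\qquad|d'_{jl}-d_{jl}|\le\frac{\Delta+d_{jl}}{20t}\tag{A.6}$$
for all $j,l$ among $\mathcal S$ and the references. Except with probability $O(t^3/\Delta)$, every reference also has $|\xi_l|\le(\Delta+d_l)/(20t)$.

By (A.3) and (A.6), $i\in\mathcal K$. Moreover, $i$ beats every quiet member of $\mathcal K$ and is beaten by none of them. The same relations give
$$|\delta_j^T\delta_l-g_j|=O\{(\Delta+d_j)/t\}\quad\text{for all }j\in\mathcal K\text{ and all references }l\in H.\tag{A.7}$$
Let $\mathcal A$ be the set of loud members of $\mathcal K$. By (a), $\mathcal A\subset H\setminus\{i\}$.

Say that a number $g$ *fits* $j$ if at most $kt^{-1/2}$ classes $l\in H$ have $|\delta_j^T\delta_l-g|>\Delta t^{-1/2}$. Given $x_0$, if $g_j$ does not fit $j$, the references miss all these exceptional classes with probability at most $(1-t^{-1/2})^t=o(1)$. The expected number of loud classes is bounded. Hence (A.7) shows that, w.h.p., $g_j$ fits $j$ for every $j\in\mathcal A$.

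**(e) The members of $\mathcal K$.** Let $J$ be the nonrandom set of $j\in H\setminus\{i\}$ fitted by some number, so that $\mathcal A\subset J$.

If $|J|\le kt^{-1/4}$, then $\mathcal A$ is empty w.h.p. At most one class can be exempt in Step 4. The error probability in Step 5 is then zero if $\gamma_p\le2$, and at most $1/2\le\psi(\gamma_p)$ otherwise. We may therefore suppose that $|J|>kt^{-1/4}$.

Let $c$ be the average of the $\delta_l$ over $J$, and put
$$a_j=\delta_j-c,\qquad\rho_j=\|a_j\|^2,\qquad\rho_0=\|c\|^2\le K\Delta,\qquad\eta=(2K+2)t^{-1/4}.$$
Suppose $g$ fits $j\in J$. The exceptional classes form a fraction less than $t^{-1/4}$ of $J$, and $|\delta_j^T\delta_l|\le K\Delta$ for $l\in J$. Thus $|g|\le(K+1)\Delta$, and
$$|\delta_j^Tc-g|\le\frac1{|J|}\sum_{l\in J}|\delta_j^T\delta_l-g|\le\eta\Delta.\tag{A.8}$$
Consequently $|J|^{-1}\sum_{l\in J}|\delta_j^Ta_l|\le2\eta\Delta$ for every $j\in J$. Averaging over $j$ gives $|J|^{-1}\sum_{l\in J}|c^Ta_l|\le2\eta\Delta$.

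Next we use the simplex bound of Rankin (1955). If $q$ members of $J$ have $\rho_j<(1-\eta)\Delta_0/2$, then summing over their ordered pairs and using (A.4) gives
$$q(q-1)\Delta_0\le\sum_{j,l}\|a_j-a_l\|^2\le2q\sum_j\rho_j\le q^2(1-\eta)\Delta_0.$$
So $q\le1/\eta$. It follows that all but $o(k)$ members of $J$ satisfy
$$|c^Ta_j|\le\eta^{1/2}\Delta,\qquad\rho_j\ge(1-\eta)\Delta_0/2.\tag{A.9}$$
By (a), every $j\in\mathcal A$ satisfies (A.9) w.h.p. Also, $|z^Tc|\le\eta\Delta$ w.h.p. Applying (A.8) with $g=g_j$ gives $\xi_j=\delta_j^Ta_j+o(\Delta)$. Hence every $j\in\mathcal A$ has
$$z^Ta_j=\rho_j+o(\Delta),\quad d_j=\rho_j+\rho_0+o(\Delta),\quad D_i-D_j=\rho_j-\rho_0+o(\Delta).\tag{A.10}$$
For each $j$ satisfying (A.9), the first relation has probability at most $\{1+o(1)\}\kappa/\rho_j^2$ by (A.1). Define
$$Z=\sum_{j\in\mathcal A}\max\{1,(2\rho_j/\Delta)^2\}$$
on the events imposed so far, and $Z=0$ elsewhere. We obtain
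$$E(Z)\le\{1+o(1)\}4\kappa k/\Delta^2=\gamma+o(1).\tag{A.11}$$

Finally, consider quiet members of $\mathcal K$. W.h.p., at least $t^{3/4}/2$ references fall in $J$, and the average of their $\delta_l$ is within squared distance $\Delta t^{-1/2}$ of $c$. For quiet $j\in\mathcal K$, averaging (A.7) over these references gives
$$(1-\varepsilon)d_j\le g_j\le(d_j\rho_0)^{1/2}+o(d_j).$$
Therefore
$$d_j\le2\rho_0,\qquad D_j-D_i=2g_j-d_j\le\rho_0+o(\Delta).\tag{A.12}$$

**(f) Steps 4 and 5.** Let $L=|\mathcal A|\le Z$. We first record two alternatives for $\rho_0$.

*Suppose $\rho_0\ge\Delta/20$.* If $j\in\mathcal A$ beats $i$, then (A.6) and (A.10) give $\rho_0\le2\varepsilon\rho_j+o(\Delta)$. This forces $Z\ge\{1-o(1)\}/(400\varepsilon^2)$. By (A.11), $i$ is unbeaten except with probability $400\gamma\varepsilon^2+o(1)$. We exclude that event.

*Suppose $\rho_0<\Delta/20$.* By (A.4) and (A.12), $\mathcal K$ has no quiet member. By (A.10), each $j\in\mathcal A$ has $\rho_j\ge0.95\Delta-o(\Delta)$ and $D_i-D_j\ge0.9\Delta-o(\Delta)$. So $Z\ge3L$, and $i$ is exempt when $\gamma_p>2$.

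Passing to subsequences, we may assume that either $\gamma_p\le2$ for all $p$ or $\gamma_p>2$ for all $p$.

Let $\gamma_p\le2$. In the first alternative, $i$ remains with at most $L$ other classes, so Step 5 errs with probability at most $\psi(L)\le\psi(Z)$. By Jensen's inequality, $E\{\psi(Z)\}\le\psi(\gamma)+o(1)$. In the second alternative, an error requires $L\ge1$. This has probability at most $\gamma/3+o(1)$, and $\gamma/3\le\psi(\gamma)$ on $[0,2]$.

Let $\gamma_p>2$. Class $i$ remains in both alternatives. If no quiet class is exempt, Step 5 errs with probability at most $\psi(L)$. If a quiet class $j$ is exempt, then (A.10) and (A.12) give, for every $l\in\mathcal A$,
$$3\Delta/4-o(\Delta)\le D_j-D_l\le\rho_l+o(\Delta).$$
Thus $Z\ge2L$, and the error probability is at most $\psi(L+1)$. In either case it is at most $\max\{1/2,\psi(Z)\}$.

Let $q=\lfloor\gamma\rfloor\ge2$, and let $\ell$ be the affine function agreeing with $\psi$ on $[q,q+1]$. It is increasing, it dominates $\psi$, and $\ell(0)=q/(q+2)\ge1/2$. So
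$$E[\max\{1/2,\psi(Z)\}]\le E\{\ell(Z)\}\le\psi(\gamma)+o(1).$$

Adding the excluded events gives $\limsup e(i)\le\psi(\gamma)+400\gamma\varepsilon^2+C/K^2$. Letting $K\to\infty$ completes the proof. $\square$

*Proof of Theorem 2.1 and Corollary 2.1.* Letting $g\uparrow\gamma$ in Theorem 2.2 gives $\liminf R\ge\psi(\gamma)$, which settles $\gamma=\infty$. Let $\gamma<\infty$. For $\nu<8$, apply Theorem 2.3. For $\nu>8$, discard observations if necessary to make $\nu$ finite, apply Theorem 3.1, and let $\varepsilon\downarrow0$. The corollary follows from $\gamma=2\alpha\lim k/k_\alpha$ and $\psi(2\alpha)=\alpha$, since Theorem 2.2 holds under every sampling scheme. $\square$

For the examples, let $A_j=\|x_0-\bar x_j\|^2-\mathrm{tr}(S_j)/n$, so that $W_j=pA_j/\mathrm{tr}(S_j)+p\log\{\mathrm{tr}(S_j)\}$. If $A_j$ and $\mathrm{tr}(S_j)$ are both $p+O_P(p^{1/2})$, a Taylor expansion gives
$$W_j=A_j+p\log p+O_P(1).\tag{A.13}$$

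*Proof of Theorem 4.1.* Choose $\eta>0$ with $g(1+\eta)^4<4\gamma$. Use Lemma A.2 with $q=k-1$ and $a=(1+\eta)\Delta^{1/2}/2$, and append independent $N(0,1)$ coordinates. Let $\mu_1=0$ and $\mu_j=\Delta^{1/2}e_{j-1}$ for $j\ge2$.

Suppose $x_0\in\pi_1$. With probability $g$, we have $X=e_{j-1}$ for some $j$, and then
$$D_j-D_1\le\Delta-2\Delta^{1/2}(a-2)=-\eta\Delta+4\Delta^{1/2}.$$
This $j$ is independent of the training data, and $p/n=o(\Delta^2)$. By (A.2) and (A.13), $W_j-W_1=D_j-D_1+o_P(\Delta)$. Hence the MRAC errs with probability at least $g-o(1)$. $\square$

*Proof of Theorem 4.2.* Let $s\ge5$ and $\omega=e^{2\pi\sqrt{-1}/s}$. A product of at most four factors $\omega^{\pm f(v_r)}$ has mean zero unless $\sum_r\pm f(v_r)$ vanishes for every $f$. Taking $f$ constant shows that the signs must balance. With two factors, the points must coincide. With four factors, we need
$$v_1+v_2=v_3+v_4,\qquad v_1v_1^T+v_2v_2^T=v_3v_3^T+v_4v_4^T.$$
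These imply $v_1-v_2=\pm(v_3-v_4)$, so $\{v_1,v_2\}=\{v_3,v_4\}$. The moments of $y$ up to order four are therefore those given by independent uniform phases, and (A-i) holds with $E(y_v^4)=3/2$.

Conditions (A-ii), (A-iii) and (1.1) follow by substitution, with
$$n\sim s/(100\log s),\qquad n\Delta\sim0.4(ps)^{1/2},\qquad k/\Delta^2\to0.$$
Theorem 3.1 gives the claim for the RAC.

Put $F(h)=\sum_v\omega^{h(v)}$, so that $E|F(h)|^2=p$ for a uniform polynomial $h$. If $y$ and $y'$ come from $f$ and $f'$, then
$$y^Ty'=\mathrm{Re}\,F(f'-f)+\mathrm{Re}\,F(f'+f).$$
Let $\mathcal E$ be the set of $h$ with $(ps)^{1/2}/2\le\mathrm{Re}\,F(h)\le(ps)^{1/2}$. By Chebyshev's inequality, $P(\mathcal E)\le4/s$.

For a lower bound, note that the quadratic part of $h$ in the first $d-1$ variables is nondegenerate with probability at least $(1-1/s)^{d-1}$. Completing the square in these variables leaves $\beta_2v_d^2+\beta_1v_d+\beta_0$, where $v_d$ is the last variable and $(\beta_2,\beta_1,\beta_0)$ is conditionally uniform. If $\beta_2=\beta_1=0$, then $F(h)$ is $s\omega^{\beta_0}$ times a Gauss sum of modulus $s^{(d-1)/2}$, so $|F(h)|=(ps)^{1/2}$. A fraction $1/3+o(1)$ of the values of $\beta_0$ then gives $h\in\mathcal E$. Thus $P(\mathcal E)\ge\{1/3+o(1)\}s^{-2}$.

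Let $x_0\in\pi_i$ come from $f_0$, and let the $l$th observation of class $j$ come from $f_{jl}$. The differences $h_{jl}=f_{jl}-f_0$ are i.i.d. uniform and independent of $f_0$. Since $kn/s^2\to\infty$, w.h.p. some $h_{jl}$ with $j\ne i$ lies in $\mathcal E$. Condition on the first such pair $(j,l)$ in lexicographic order. Dropping the resulting conditioning on the earlier differences of class $j$ changes the law by at most $nP(\mathcal E)=o(1)$ in total variation.

After this change, each of $f_0$, $f_{jl}$ and $f_{jl}+f_0$ is uniform. The other observations of classes $i$ and $j$ are independent of $(f_0,f_{jl})$ and have their original laws. In particular, the sample from class $j$ is marginally i.i.d.

The inner product of the noise vectors given by $f_0$ and $f_{jl}$ is $\mathrm{Re}\,F(h_{jl})+O_P(p^{1/2})$. All other centered terms of $A_j-A_i$ in (A.2) and (A.3) are $o_P(\Delta)$ by their second moments. Hence
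$$A_j-A_i=\Delta-\frac2n\mathrm{Re}\,F(h_{jl})+o_P(\Delta)\le-1.5\Delta+o_P(\Delta).$$
This difference is $O_P(\Delta)$, so (A.13) applies and $W_j<W_i$ w.h.p. All bounds are uniform in $i$, which proves the claim for the MRAC. $\square$

## REFERENCES

- Abramovich, F. and Pensky, M. (2019). Classification with Many Classes: Challenges and Pluses, *Journal of Multivariate Analysis* 174: 104536.
- Aoshima, M. and Yata, K. (2014). A Distance-Based, Misclassification Rate Adjusted Classifier for Multiclass, High-Dimensional Data, *Annals of the Institute of Statistical Mathematics* 66: 983–1010.
- Aoshima, M. and Yata, K. (2015). Geometric Classifier for Multiclass, High-Dimensional Data, *Sequential Analysis* 34: 279–294.
- Bai, Z. and Saranadasa, H. (1996). Effect of High Dimension: By an Example of a Two Sample Problem, *Statistica Sinica* 6: 311–329.
- Catoni, O. (2012). Challenging the Empirical Mean and Empirical Variance: A Deviation Study, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 48: 1148–1185.
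- Hall, P., Marron, J. S., and Neeman, A. (2005). Geometric Representation of High Dimension, Low Sample Size Data, *Journal of the Royal Statistical Society, Series B* 67: 427–444.
- Hall, P. and Pham, T. (2010). Optimal Properties of Centroid-Based Classifiers for Very High-Dimensional Data, *Annals of Statistics* 38: 1071–1093.
- Klappenecker, A. and Rötteler, M. (2005). Mutually Unbiased Bases Are Complex Projective 2-Designs, *Proceedings of the IEEE International Symposium on Information Theory*: 1740–1744.
- Rankin, R. A. (1955). The Closest Packing of Spherical Caps in $n$ Dimensions, *Proceedings of the Glasgow Mathematical Association* 2: 139–144.
- Thrampoulidis, C., Oymak, S., and Soltanolkotabi, M. (2020). Theoretical Insights into Multiclass Classification: A High-Dimensional Asymptotic View, arXiv:2011.07729.
- Wootters, W. K. and Fields, B. D. (1989). Optimal State-Determination by Mutually Unbiased Measurements, *Annals of Physics* 191: 363–381.
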